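# Matching the Best of Many Like-Minded Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

In inverse reinforcement learning from like-minded teachers, each teacher acts optimally for a random perturbation of an unknown linear reward function, and the learner sees one unlabeled trajectory per teacher. Feature matching is known to do as well as the average teacher. We show that a polynomial-time learner can do as well as the *best of $k$* teachers, in every finite Markov decision process (MDP). We assume that the noise distribution is known, and that it is log-concave or has independent coordinates whose densities are within a constant factor of log-concave ones. With $d$ features, and with rewards and noise of unit scale, $\tilde O(dk^2/\epsilon^4)$ teachers suffice for an expected shortfall of $\epsilon$. In deterministic MDPs, $\tilde O(dk/\epsilon^2)$ suffice. Both bounds are optimal up to logarithmic factors, already for Gaussian noise, when the discount factor is at least $1/2$ and each of $d$, $k$ and $1/\epsilon$ is at least polylogarithmic in their product.

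## 1 Introduction

*Inverse reinforcement learning (IRL)* uses observed behavior in a *Markov decision process (MDP)* to infer what that behavior is meant to achieve (Ng and Russell 2000; Abbeel and Ng 2004). One reason to infer a goal instead of copying the behavior is that a learner who knows the goal may pursue it better than its teachers do. This matters especially in value alignment, where every available teacher is an imperfect guide.

Noothigattu, Yan, and Procaccia (2021) proposed a model of this situation. There is a true reward function, and each teacher optimizes a randomly perturbed copy of it. They showed that standard IRL algorithms perform like the uniform mixture of the teachers' policies, and argued that nothing better is possible in the worst case. They also gave a method for doing better on identifiable one-state MDPs with Gaussian noise, and left the general case open.

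The average teacher is a modest benchmark. Some teachers happen to have perturbations that do little harm, and their policies can be far better than average. But the data do not say who they are. Good behavior need not be popular, and in a stochastic environment one trajectory shows only a fragment of a teacher's policy. We therefore ask:

*Can a learner who sees no rewards, no rankings and only one trajectory per teacher efficiently perform as well as the best of many teachers? How many teachers does this take?*

**Our Model and Results.** We keep the model of Noothigattu, Yan, and Procaccia. Rewards are linear in $d$ features, and teacher $i$ is optimal for the weight vector $\mathbf w^\star+\boldsymbol\eta_i$. The learner knows the MDP and can sample from the noise distribution. We require this distribution to be *cohesive*, a condition that holds for all log-concave distributions and for many multimodal ones. We measure rewards in units in which the true reward and the noise have scale at most one.

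Section 3 gives a polynomial-time algorithm whose expected reward is within $\epsilon$ of that of the best of $k$ teachers (Theorem 3.4). It uses
$$\tilde O(dk^2/\epsilon^4)\ \text{ teachers in general, and }\ \tilde O(dk/\epsilon^2)\ \text{ in deterministic MDPs.}$$
These bounds involve no reward gap, condition number or identifiability assumption, and they do not depend on the number of states or actions. The algorithm matches feature expectations while pretending that a small fraction of the teachers are free of noise. It then outputs the policy that it attributes to these imaginary teachers.

Section 4 shows that both bounds are tight in $d$, $k$ and $\epsilon$ simultaneously, up to logarithmic factors (Theorem 4.1). The lower bounds use Gaussian noise and any discount factor $\gamma\ge1/2$, and they require each of $d,k,1/\epsilon$ to be at least polylogarithmic in $dk/\epsilon$. Thus random transitions square the cost $k/\epsilon^2$, even though the transition probabilities are known. We also show that neither cohesion nor knowledge of the noise can simply be dropped.

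Section 5 concludes that, under our assumptions, an approximately optimal policy can be learned in every MDP whenever zero lies in the support of the noise. This conflicts with the impossibility theorem of Noothigattu, Yan, and Procaccia, and we locate the gap in its proof.

**Related work.** Many methods for outperforming demonstrators use side information, such as the signs of the weights (Syed and Schapire 2008), rankings of trajectories (Brown et al. 2019), or declared suboptimality levels (Kim et al. 2026). Guarantees from demonstrations alone are known for logit and maximum-entropy demonstrators (Zhu, Jordan, and Jiao 2023; Li, Yang, and Wang 2023). Those analyses rely on an explicit softmax likelihood. Here a teacher's perturbation persists throughout the trajectory, and there is no such formula.

Recovering utilities from choice frequencies under known noise is classical (Hotz and Miller 1993). The closest work is that of Berthet et al. (2020) on perturbed linear optimization over polytopes. They prove identifiability, introduce a convex loss that our algorithm modifies, and establish asymptotic normality with a covariance that depends on an inverse Hessian. Work on coarse Gaussian data (Fotakis et al. 2021; Kalavasis et al. 2026) estimates a mean from the cells of a partition that contain the samples, with guarantees that depend on how much information the partition preserves. These results concern the weight vector, which can be arbitrarily hard to estimate in our setting.

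Our upper bound borrows two further ideas. The first is pessimism under single-policy coverage from offline reinforcement learning (Rashidinejad et al. 2021); the imaginary teachers implement the relative pessimism of Cheng et al. (2022) and Liu et al. (2024). The second comes from the stability theory of optimal transport. The first step in the proof of Lemma 3.5 adapts an argument of Delalande and Mérigot (2023) and Delalande (2022), and our treatment of cohesive noise is in the spirit of the gluing methods of Letrouit and Mérigot (2024).

## 2 MDP Terminology

An MDP has finite sets $S$ and $A$ of states and actions, transition probabilities $T$, a discount factor $\gamma\in[0,1)$ and an initial distribution $D$. It is *deterministic* if $D$ and all transition distributions are point masses. A feature map $\phi:S\times A\to\mathbb R^d$ associates the reward function $\mathbf w^\top\phi(s,a)$ with each weight vector $\mathbf w$. We measure weight vectors by the seminorm
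$$\|\mathbf w\|=\max_{s,a}|\mathbf w^\top\phi(s,a)|,$$
and write $\|\cdot\|_2$ for the Euclidean norm.

All discounted sums are multiplied by $1-\gamma$. A trajectory of length $L$ has feature vector $\phi(\tau)=(1-\gamma)\sum_{t<L}\gamma^t\phi(s_t,a_t)$. A policy has feature expectation and reward
$$\mu(\pi)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\,\Big|\,\pi\Big],\qquad R^{\mathbf w}(\pi)=\mathbf w^\top\mu(\pi).$$
In particular, $|R^{\mathbf w}(\pi)|\le\|\mathbf w\|$. A *mixture* draws a policy once, at the start, and follows it.

The feature expectations of all policies form a polytope $K$. Let $\pi(\mathbf w)$ be a deterministic stationary optimal policy for $\mathbf w$, with ties broken by a fixed order on policies. Put $x(\mathbf w)=\mu(\pi(\mathbf w))$ and $h(\mathbf w)=\max_{x\in K}\mathbf w^\top x$.

## 3 Approximating the Best Teacher

There are $n$ teachers with i.i.d. noise vectors $\boldsymbol\eta_i$, distributed as $\boldsymbol\eta$. Teacher $i$ follows $\pi_i=\pi(\mathbf w^\star+\boldsymbol\eta_i)$ and independently produces one trajectory $\tau_i$ of length $L$. Our benchmark is
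$$\mathrm{Best}_k=\mathbb E\Big[\max_{i\le k}R^{\mathbf w^\star}(\pi_i)\Big].$$
The expected reward of the uniform mixture is $\mathrm{Best}_1$.

We assume that
$$\|\mathbf w^\star\|\le1\qquad\text{and}\qquad\Pr[\|\boldsymbol\eta\|>t]\le2e^{-t}\quad\text{for all }t\ge0.\tag{1}$$
Given a bound on $\mathbf w^\star$ and noise with exponential tails, this is a choice of units. For example, if $\|\mathbf w^\star\|_2\le1$, $\|\phi(s,a)\|_\infty\le1$ and $\boldsymbol\eta\sim\mathcal N(0,\sigma^2I_d)$, the unit is $O(\sqrt d+\sigma d)$.

Call a distribution *log-concave* if it has a log-concave density on some affine subspace. Point masses are included. The next definition says that the population can be divided into log-concave communities that overlap substantially.

**Definition 3.1.** For $\kappa\ge1$, the noise is *$\kappa$-cohesive* if there is a random variable $Y$ such that the conditional distribution of $\boldsymbol\eta$ given $Y$ is almost surely log-concave, and
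$$\operatorname{Var}f(\boldsymbol\eta)\le\kappa\,\mathbb E\operatorname{Var}(f(\boldsymbol\eta)\mid Y)$$
for every bounded measurable $f$.

**Proposition 3.2.**

*(a) Every log-concave distribution is $1$-cohesive.*

*(b) A distribution whose density with respect to a log-concave distribution takes values in $[a,\kappa a]$, for some $a>0$, is $\kappa$-cohesive.*

*(c) A vector with independent $\kappa$-cohesive coordinates is $\kappa$-cohesive.*

The proof is in Appendix A. Part (a) covers Gaussians with arbitrary covariance and uniform distributions on convex bodies. Parts (b) and (c) cover i.i.d. coordinates with any density that is supported on an interval and bounded there above and away from zero. In that case $\kappa$ does not grow with $d$.

We will compete with more than the best teacher. Let $X=x(\mathbf w^\star+\boldsymbol\eta)$ be the feature expectation of a random teacher, and let $\bar\mu=\mathbb EX$.

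**Definition 3.3.** A policy $\pi$ is *$k$-covered* if $\big(\mathbf v^\top(\mu(\pi)-\bar\mu)\big)^2\le k\operatorname{Var}(\mathbf v^\top X)$ for all $\mathbf v\in\mathbb R^d$.

Let $I$ index the best of $k$ teachers with feature expectations $X_1,\dots,X_k$. The mixture with feature expectation $\mathbb EX_I$ has reward $\mathrm{Best}_k$. It is $k$-covered, because
$$\big(\mathbb E\,\mathbf v^\top(X_I-\bar\mu)\big)^2\le\mathbb E\sum_{i\le k}\big(\mathbf v^\top(X_i-\bar\mu)\big)^2=k\operatorname{Var}(\mathbf v^\top X).$$

To describe the algorithm, we may assume that the features span $\mathbb R^d$, since projecting onto their span preserves rewards and cohesion. Choose coordinates in which $\sum_{s,a}\phi(s,a)\phi(s,a)^\top=I_d$, and let $W=\{\mathbf w:\|\mathbf w\|\le1\}$.

**Algorithm 1** (parameters $p\in(0,1/2]$ and $M\in\mathbb N$).

1. Set $\hat\mu=\frac1n\sum_i\phi(\tau_i)$ and $\mathbf w_1=0$.
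2. For $t=1,\dots,M$, draw a fresh noise vector $\boldsymbol\eta'_t$ and compute
$$\mathbf g_t=p\,x(\mathbf w_t)+(1-p)\,x(\mathbf w_t+\boldsymbol\eta'_t)-\hat\mu.$$
Let $\mathbf w_{t+1}$ be the Euclidean projection onto $W$ of $\mathbf w_t-\frac12\sqrt{|S||A|/M}\,\mathbf g_t$.
3. Output the uniform mixture $\hat\pi$ of $\pi(\mathbf w_1),\dots,\pi(\mathbf w_M)$.

This is stochastic gradient descent on the convex function
$$p\,h(\mathbf w)+(1-p)\,\mathbb Eh(\mathbf w+\boldsymbol\eta)-\mathbf w^\top\hat\mu.$$
For $p=0$, this is the loss of Berthet et al. (2020). For $p>0$, it fits a population in which a fraction $p$ of the teachers have no noise. No such teachers need exist.

**Theorem 3.4.** *Suppose that the noise is known and $\kappa$-cohesive, and that (1) holds. Given $k\ge1$ and $\epsilon\in(0,1]$, put*
$$\lambda=40\kappa\ln\frac{640\kappa k}{\epsilon^2},\qquad p=\frac{\epsilon}{2\lambda k},\qquad\delta=\frac{\epsilon^2}{32\lambda k}.$$
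*Let $M=\lceil|S||A|/\delta^2\rceil$ and $L\ge\ln(1/\delta)/(1-\gamma)$. Suppose that either*

*(a) $n\ge1024\,\lambda^2dk^2/\epsilon^4$, or*

*(b) the MDP is deterministic and $n\ge16\,\lambda^2dk/\epsilon^2$.*

*Then $\mathbb ER^{\mathbf w^\star}(\hat\pi)\ge R^{\mathbf w^\star}(\pi)-\epsilon$ for every $k$-covered policy $\pi$. In particular, for integer $k$,*
$$\mathbb ER^{\mathbf w^\star}(\hat\pi)\ge\mathrm{Best}_k-\epsilon.$$

Each iteration draws one noise vector, solves two planning problems and solves one convex quadratic program. Given a sampler for the noise, the running time is therefore polynomial in the size of the input and in $k$, $\kappa$ and $1/\epsilon$.

The proof rests on the following lemma. An error in the weights can distort comparisons among the teachers' policies only if it also changes the predicted average behavior.

**Lemma 3.5.** *Let the noise be $\kappa$-cohesive. For $\Delta\in\mathbb R^d$, put $J(\Delta)=\Delta^\top\big(\mathbb E\,x(\mathbf w^\star+\Delta+\boldsymbol\eta)-\bar\mu\big)$. Then $J(\Delta)\ge0$, and for every $B>0$,*
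$$\operatorname{Var}(\Delta^\top X)\le\big(4e\kappa B+4\|\Delta\|\big)J(\Delta)+8\kappa\|\Delta\|^2\Pr[\|\boldsymbol\eta\|>B].$$

The lemma is proved in Appendix B, and the theorem in Appendix C.

*Proof sketch of Theorem 3.4.* Suppose that $\mathbf w=\mathbf w^\star+\Delta$ matches the features exactly, so that $p\,x(\mathbf w)+(1-p)\mathbb Ex(\mathbf w+\boldsymbol\eta)=\hat\mu$. Since $x(\mathbf w)$ is optimal for $\mathbf w$, its shortfall relative to $\pi$ is at most
$$\Delta^\top(x(\mathbf w)-\mu(\pi))=\Delta^\top(\bar\mu-\mu(\pi))-\frac{1-p}{p}J(\Delta)+\frac1p\Delta^\top(\hat\mu-\bar\mu).$$
Write $s^2=\operatorname{Var}(\Delta^\top X)$. The first term is at most $\sqrt k\,s$. By Lemma 3.5, the second is at most about $-s^2/(p\lambda)$. Their sum is $O(\lambda pk)$ whatever the value of $s$, so we never need $\Delta$ to be small. The third term is sampling error, of order $\sqrt{d/n}/p$. In a deterministic MDP it is only of order $s\sqrt{d/n}/p$, and the second term absorbs it as well. □

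## 4 How Many Teachers Are Needed?

### 4.1 Both Bounds Are Tight

Algorithm 1 discards everything except the average feature vector, and the factor $k^2/\epsilon^4$ might appear to be the price of doing so. The next theorem shows that, in the worst case, no use of the trajectories does substantially better.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $d,k\ge2$ be integers, let $\epsilon\in(0,1/2]$ and $\gamma\in[1/2,1)$, and put $P=\ln^C(dk/\epsilon)$. Suppose that $\min\{d,k,1/\epsilon\}\ge P$. Then there are two MDPs with $d$ features, in each of which the noise $\mathcal N(0,I_d)$ satisfies (1), such that every learner that observes $n$ complete trajectories has*
$$\mathbb ER^{\mathbf w^\star}(\hat\pi)<\mathrm{Best}_k-\epsilon\quad\text{for some }\mathbf w^\star\text{ with }\|\mathbf w^\star\|\le1$$

*(a) in the first MDP, whenever $n\le dk^2/(\epsilon^4P)$;*

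*(b) in the second MDP, which has one state, whenever $n\le dk/(\epsilon^2P)$.*

The proof is in Appendix D.

*Proof sketch.* We ignore logarithmic factors. For (b), there are about $d$ pairs of arms with true rewards $\pm\epsilon$. A large set of decoy arms attracts all but a fraction $1/k$ of the teachers. Finding the better arm of a pair takes $1/\epsilon^2$ observations of that pair, and each teacher supplies one with probability $1/(dk)$.

For (a), we arrange that the frequencies of the valuable actions reveal nothing. The unknown signs affect only whether a borderline teacher agrees to take a quiz, and they change this decision for a fraction $\epsilon/k$ of the teachers. The environment asks one random question, whose answer has correlation only $\epsilon$ with the direction of that change. The resulting signal of size $\epsilon^2/k$ is mixed with answers from a constant fraction of the teachers who are unaffected. Detecting it takes $k^2/\epsilon^4$ observations for each unknown sign. □

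### 4.2 The Assumptions on the Noise Cannot Be Dropped

**Proposition 4.2.** *In each of the following settings there is a one-state MDP on which every learner, for every $n$, has expected reward at most $\mathrm{Best}_1$ on some instance with $\mathrm{Best}_1<\mathrm{Best}_2$.*

*(a) The noise has independent centered Gaussian coordinates with unknown variances.*

*(b) The noise is known, $d=1$, and $\eta$ is uniform on $[-3,-2]\cup[2,3]$.*

*Proof.* For (a), we adapt the symmetry argument of Noothigattu, Yan, and Procaccia. Take three arms with the standard basis vectors as features, weights $(t,0,0)$ and noise variances $(s^2,1,1)$. At $t=0$, the probability of the first arm tends to $1/4$ as $s\to0$. Fix $s>0$ for which it is below $1/3$. By continuity and symmetry, some $t>0$ makes the three arms equally likely. The three cyclic shifts of this instance generate the same data distribution and have different best arms. On one of them, the learner puts expected weight at most $1/3$ on the best arm.

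For (b), take two arms with features $\pm1$ and let $w^\star\in\{-1,1\}$. Each teacher chooses according to the sign of its noise. The data are therefore independent of $w^\star$, and the same argument applies. In both cases the features can be scaled so that (1) holds. □

## 5 Recovering the Optimal Policy

Let $\pi^\star=\pi(\mathbf w^\star)$. Theorem 3.4 gives a nearly optimal policy as soon as nearly optimal teachers are not too rare.

**Corollary 5.1.** *Suppose that a random teacher is $\epsilon$-optimal for $\mathbf w^\star$ with probability at least $q>0$. Under the hypotheses of Theorem 3.4 with $k=1/q$,*
$$\mathbb ER^{\mathbf w^\star}(\hat\pi)\ge R^{\mathbf w^\star}(\pi^\star)-2\epsilon.$$

*Proof.* Let $E$ be the event that the teacher is $\epsilon$-optimal. The mixture with feature expectation $\mathbb E[X\mid E]$ is $\epsilon$-optimal. It is $(1/q)$-covered by Jensen's inequality, since $\mathbb E[(\mathbf v^\top(X-\bar\mu))^2\mid E]\le\operatorname{Var}(\mathbf v^\top X)/q$. □

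A teacher with $\|\boldsymbol\eta\|\le\epsilon/2$ is $\epsilon$-optimal. Hence, if zero lies in the support of the noise, the corollary applies in every MDP with some $q>0$, although $q$ may be very small.

The theorem can also apply when good teachers are exponentially rare. Suppose that the initial state $j$ is uniform among $d$ absorbing states, each with two actions whose features are $\pm\mathbf e_j$. Suppose that the noise coordinates are independent and continuous with median zero. A teacher agrees with $\pi^\star$ in state $j$ with probability $q_j\ge1/2$, so it agrees everywhere with probability $\prod_jq_j$. Yet $\pi^\star$ is $k$-covered with $k=\sum_j(1-q_j)/q_j\le d$, by the Cauchy–Schwarz inequality.

Lemma 4.2 and Theorem 4.3 of Noothigattu, Yan, and Procaccia (2021) assert that, for every continuous i.i.d. noise distribution, some MDP has an unidentifiable optimal policy. This fails for Gaussian noise. If $\mathbf w^\star$ and $\mathbf w^\star+\Delta$ induce the same distribution over policies, then $J(\Delta)=0$. Letting $B\to\infty$ in Lemma 3.5 gives $\operatorname{Var}(\Delta^\top X)=0$. Every vertex of $K$ has positive probability, so the two weight vectors rank all policies identically. This also follows from the strict convexity result of Berthet et al. (2020).

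The gap is in their Appendix F.2, which disregards features whose true weight is zero. The noise still acts on those features. Proposition 4.2 gives two settings in which their conclusion does hold.

## 6 Discussion

With known cohesive noise, variation among teachers makes it possible to compare their policies without reward labels. The cost of using these comparisons is polynomial, and Theorems 3.4 and 4.1 determine it up to logarithmic factors in the range where both apply. We do not know the optimal dependence on $\kappa$, or the optimal dependence on $\epsilon$ when $d$ or $k$ is constant.

The main restriction is that the noise distribution must be known. Its scale need not be known exactly. If the noise is $\sigma\boldsymbol\eta$ for an unknown $\sigma\in[\sigma_0,1]$, the teachers behave as they would with weights $\sigma_0\mathbf w^\star/\sigma$ and noise $\sigma_0\boldsymbol\eta$. It then suffices to run the algorithm with that noise and accuracy $\sigma_0\epsilon$. By Proposition 4.2, however, an unknown covariance can remove all advantage over the average teacher. It would be useful to know whether observing each teacher in a few different environments is enough to restore it.

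## Ethics Statement

Our learner may favor behavior that few teachers exhibit, on the strength of a model of how they err. If that model is wrong, or if the teachers' disagreements reflect differences in values, this preference has no justification. The guarantees concern the assumed common reward function and do not establish that one exists.

# Appendix

## A Proof of Proposition 3.2

For (a), let $Y$ be constant.

For (b), let $\rho\in[a,\kappa a]$ be the density of the noise with respect to a log-concave distribution $\nu$. Given $\boldsymbol\eta$, set $Y=*$ with probability $a/\rho(\boldsymbol\eta)$, and $Y=\boldsymbol\eta$ otherwise. Then $\Pr[Y=*]=a$. The conditional distribution of the noise is $\nu$ when $Y=*$, and a point mass otherwise. Moreover,
$$\operatorname{Var}f(\boldsymbol\eta)\le\mathbb E\big(f(\boldsymbol\eta)-\mathbb E_\nu f\big)^2\le\kappa a\operatorname{Var}_\nu f=\kappa\,\mathbb E\operatorname{Var}(f(\boldsymbol\eta)\mid Y).$$

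For (c), we use the tensorization of maximal correlation (Witsenhausen 1975). Take independent pairs $(\eta_j,Y_j)$ as in Definition 3.1, and let $Y=(Y_1,\dots,Y_d)$. Given $Y$, the noise has a product of log-concave distributions, which is log-concave.

By the law of total variance, the inequality in Definition 3.1 is equivalent to $\operatorname{Var}\mathbb E[f\mid Y]\le(1-1/\kappa)\operatorname{Var}f$. Each operator $f\mapsto\mathbb E[f(\eta_j)\mid Y_j]$ thus preserves constants and maps mean-zero functions to mean-zero functions, with norm at most $\sqrt{1-1/\kappa}$. The operator $f\mapsto\mathbb E[f(\boldsymbol\eta)\mid Y]$ is their tensor product. Splitting each factor into constants and mean-zero functions decomposes it into orthogonal blocks. Every block except the constant one has norm at most $\sqrt{1-1/\kappa}$, which gives the required inequality. □

## B Proof of Lemma 3.5

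We use Prékopa's theorem (1973): if $G(t,\mathbf y)$ is a nonnegative, jointly log-concave function, then $t\mapsto\int G(t,\mathbf y)\,d\mathbf y$ is log-concave.

Let $\mathcal V$ be the vertex set of $K$. For $s>0$, define
$$\varphi(t,\boldsymbol\eta)=s\ln\sum_{v\in\mathcal V}\exp\big((\mathbf w^\star+t\Delta+\boldsymbol\eta)^\top v/s\big).$$
This function is smooth and jointly convex. Primes denote derivatives in $t$. We have $|\varphi'|\le\|\Delta\|$ and $0\le\varphi''\le\|\Delta\|^2/s$, as well as $|\varphi(t,\boldsymbol\eta)-\varphi(t,0)|\le\|\boldsymbol\eta\|$.

**Bounded log-concave noise.** Let $\nu$ be log-concave and supported on the convex set $E=\{\|\boldsymbol\eta\|\le B\}$. By Prékopa's theorem, $t\mapsto\ln\mathbb E_\nu e^{-\varphi/(2B)}$ is concave. Let $\nu_t$ be the distribution whose density with respect to $\nu$ is proportional to $e^{-\varphi(t,\cdot)/(2B)}$. Differentiating twice gives
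$$\operatorname{Var}_{\nu_t}\varphi'\le2B\,\mathbb E_{\nu_t}\varphi''.$$
The function $\varphi(t,\cdot)$ varies by at most $2B$ on $E$, so this density takes values in $[a,ea]$ for some $a>0$. Hence $\operatorname{Var}_{\nu_t}\varphi'\ge a\operatorname{Var}_\nu\varphi'$ and $\mathbb E_{\nu_t}\varphi''\le ea\,\mathbb E_\nu\varphi''$. Therefore
$$\operatorname{Var}_\nu\varphi'\le2eB\,\mathbb E_\nu\varphi''.\tag{2}$$

**Cohesive noise.** Let $\nu$ be any log-concave distribution. If $\nu(E)>0$, then $\nu(\cdot\mid E)$ is log-concave and satisfies (2). Bound the variance of $\varphi'$ under $\nu$ by its mean squared deviation from $\mathbb E_\nu[\varphi'\mid E]$. Since $\varphi''\ge0$, this gives
$$\operatorname{Var}_\nu\varphi'\le2eB\,\mathbb E_\nu\varphi''+4\|\Delta\|^2\nu(E^c).$$
The same inequality is trivial if $\nu(E)=0$. Apply it to the conditional distributions in Definition 3.1 and average. Writing $r=4\kappa\|\Delta\|^2\Pr[\|\boldsymbol\eta\|>B]$, we obtain
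$$\operatorname{Var}\varphi'(t,\boldsymbol\eta)\le2e\kappa B\,\mathbb E\varphi''(t,\boldsymbol\eta)+r.\tag{3}$$

**Removing the smoothing.** For $0<t<1$, the derivative $\varphi'(t,\boldsymbol\eta)$ converges as $s\to0$ to $f_t=\Delta^\top\bar x_t$, where $\bar x_t$ is the average of the vertices that are optimal for $\mathbf w^\star+t\Delta+\boldsymbol\eta$. Also put $f_0=\Delta^\top X$ and $f_1=\Delta^\top x(\mathbf w^\star+\Delta+\boldsymbol\eta)$.

If $x$ is optimal for $\mathbf u$ and $x'$ is optimal for $\mathbf u+t\Delta$ with $t>0$, then adding the two optimality inequalities gives $\Delta^\top x'\ge\Delta^\top x$. Thus $f_t$ is nondecreasing on $[0,1]$, regardless of how ties are broken. In particular, $J:=J(\Delta)=\mathbb E(f_1-f_0)\ge0$.

Integrate (3) over $[t_0,t_1]\subset(0,1)$ and let $s\to0$. By bounded convergence,
$$\int_{t_0}^{t_1}\operatorname{Var}f_t\,dt\le2e\kappa B\,\mathbb E(f_{t_1}-f_{t_0})+r\le2e\kappa BJ+r.$$
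The same bound therefore holds for the integral over $(0,1)$.

Finally, $0\le f_t-f_0\le2\|\Delta\|$ and $\mathbb E(f_t-f_0)\le J$, so
$$\operatorname{Var}f_0\le2\operatorname{Var}f_t+2\mathbb E(f_t-f_0)^2\le2\operatorname{Var}f_t+4\|\Delta\|J.$$
Integrating over $t\in(0,1)$ proves the lemma. □

## C Proof of Theorem 3.4

Put $B=2\ln(640\kappa k/\epsilon^2)$, so that $\lambda=20\kappa B$. Since $Be^{-B}\le e^{-B/2}$, we have $e^{-B}\le\delta$. Let
$$\Delta_t=\mathbf w_t-\mathbf w^\star,\qquad s_t^2=\Delta_t^\top\operatorname{Cov}(X)\Delta_t.$$
As $\|\Delta_t\|\le2$, Lemma 3.5 and (1) give $s_t^2\le\lambda J(\Delta_t)+64\kappa e^{-B}$. Hence
$$J(\Delta_t)\ge s_t^2/\lambda-4\delta.\tag{4}$$

**Bounding the shortfall of one iterate.** Let $\bar{\mathbf g}_t$ be the expectation of $\mathbf g_t$ given the data and $\boldsymbol\eta'_1,\dots,\boldsymbol\eta'_{t-1}$. Then
$$\Delta_t^\top\bar{\mathbf g}_t=p\,\Delta_t^\top(x(\mathbf w_t)-\bar\mu)+(1-p)J(\Delta_t)-\Delta_t^\top(\hat\mu-\bar\mu).$$
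Fix a $k$-covered policy $\pi$, and let $r_t=R^{\mathbf w^\star}(\pi)-R^{\mathbf w^\star}(\pi(\mathbf w_t))$. Since $x(\mathbf w_t)$ is optimal for $\mathbf w_t$,
$$r_t\le\Delta_t^\top(x(\mathbf w_t)-\mu(\pi))\le\Delta_t^\top(x(\mathbf w_t)-\bar\mu)+\sqrt k\,s_t.$$
Combine these two displays with (4), using $1-p\ge1/2$ and $J\ge0$. Since $p\sqrt k\,s_t\le\lambda p^2k+s_t^2/(4\lambda)$, we obtain
$$p\,r_t\le\lambda p^2k+2\delta+\Delta_t^\top\bar{\mathbf g}_t+\Big[\Delta_t^\top(\hat\mu-\bar\mu)-\frac{s_t^2}{4\lambda}\Big].\tag{5}$$

**Bounding the optimization error.** In the chosen coordinates, $\|\phi(s,a)\|_2\le1$, so $\|\mathbf g_t\|_2\le2$. Also $\|\mathbf w^\star\|_2^2=\sum_{s,a}((\mathbf w^\star)^\top\phi(s,a))^2\le|S||A|$. Let $\rho=\frac12\sqrt{|S||A|/M}$ be the step size. As in Zinkevich (2003), projection onto $W$ gives
$$\|\Delta_{t+1}\|_2^2\le\|\Delta_t\|_2^2-2\rho\,\Delta_t^\top\mathbf g_t+4\rho^2.$$
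Summing over $t$ and taking expectations,
$$\mathbb E\,\frac1M\sum_t\Delta_t^\top\bar{\mathbf g}_t\le\frac{|S||A|}{2\rho M}+2\rho\le2\delta.$$

**Bounding the sampling error.** Extend the observed trajectories to infinite ones. Their feature vectors are i.i.d. with mean $\bar\mu$. Let $\Gamma$ be their covariance matrix, and let $\bar\mu+\boldsymbol\xi$ be their average. Put $Z^2=\boldsymbol\xi^\top\Gamma^+\boldsymbol\xi$, where $\Gamma^+$ is the pseudoinverse and $Z\ge0$.

Then $\mathbb EZ^2\le d/n$, and $\boldsymbol\xi$ lies in the range of $\Gamma$ almost surely. Since $\gamma^L\le\delta$, we have, simultaneously for all $\Delta$ with $\|\Delta\|\le2$,
$$\Delta^\top(\hat\mu-\bar\mu)\le Z\sqrt{\Delta^\top\Gamma\Delta}+2\delta.$$

In case (a), we use $\Delta^\top\Gamma\Delta\le4$. The bracket in (5) then has expectation at most $2\sqrt{d/n}+2\delta\le4\delta$.

In case (b), a teacher's infinite trajectory has feature vector exactly $X$, so $\Delta_t^\top\Gamma\Delta_t=s_t^2$. The bracket is at most $Zs_t-s_t^2/(4\lambda)+2\delta\le\lambda Z^2+2\delta$. Its expectation is at most $\lambda d/n+2\delta\le4\delta$.

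In either case, averaging (5) over $t$ yields
$$R^{\mathbf w^\star}(\pi)-\mathbb ER^{\mathbf w^\star}(\hat\pi)\le\lambda pk+\frac{8\delta}{p}=\epsilon.\qquad\square$$

## D Proof of Theorem 4.1

Let $\Lambda=\lceil C_0\ln(dk/\epsilon)\rceil$ for a large absolute constant $C_0$. By choosing $C$ sufficiently large after $C_0$, we may assume that $P\ge\Lambda^{30}$ and that $\Lambda$ exceeds any prescribed constant. All implied constants below are absolute. Put $q=\Lambda^2/k$, and choose an integer $r\ge1$ such that
$$\alpha:=2^{-r-1}\in[\epsilon\Lambda^4,\,2\epsilon\Lambda^4).$$
Note that $q\le\Lambda^{-28}$ and $\alpha\le2\Lambda^{-26}$.

### D.1 Common Ingredients

**Lemma D.1.** *Let $G$ be a standard Gaussian vector, and let $p=\Pr[G\in E]>0$ and $p'=\Pr[G+\mathbf v\in E]$. Then*
$$\ln(p/p')\le\|\mathbf v\|_2\sqrt{2\ln(1/p)}+\|\mathbf v\|_2^2/2.$$

*Proof.* Let $u=-\mathbb E[\mathbf v^\top G\mid G\in E]$. By Jensen's inequality,
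$$p'/p=\mathbb E\big[e^{\mathbf v^\top G-\|\mathbf v\|_2^2/2}\mid G\in E\big]\ge e^{-u-\|\mathbf v\|_2^2/2}.$$
For $t>0$, Jensen's inequality also gives $e^{tu}\le e^{t^2\|\mathbf v\|_2^2/2}/p$. Optimizing over $t$ shows that $u\le\|\mathbf v\|_2\sqrt{2\ln(1/p)}$. □

**Lemma D.2.** *Let $\theta$ be uniform on $\{\pm1\}^m$, with $m\le d$. Given $\theta$, draw $n$ independent observations from a distribution of the form*
$$P_\theta(o)=P_0(o)\big(1+\beta\,s(o)\,\theta_{j(o)}\big),\qquad s(o)\in\{-1,0,1\}.$$
*Suppose that $P_0[s(o)\ne0,\ j(o)=j]\le\rho/m$ for each $j$, that $0\le\beta\le\Lambda^{-2}$, and that $n\rho\beta^2/m\le\Lambda^{-2}$. Then every possibly randomized function $\mathbf a$ of the observations with $\|\mathbf a\|_1\le1$ satisfies $\mathbb E\,\mathbf a^\top\theta=O(\Lambda^{-1/2})$.*

*Proof.* We may assume that $\beta>0$. Let $N_j$ be the sum of $s(o)$ over the observations with $j(o)=j$. The posterior distribution of $\theta$ is a product distribution. The posterior mean of $\theta_j$ is $\tanh(N_j\operatorname{artanh}\beta)$, which has absolute value at most $\beta|N_j|$. Hence $\mathbb E\,\mathbf a^\top\theta\le\beta\,\mathbb E\max_j|N_j|$.

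Every $P_\theta$ has total mass one, so $\sum_{o:j(o)=j}P_0(o)s(o)=0$ for each $j$. Given $\theta$, the variable $N_j$ is therefore a sum of independent terms in $[-1,1]$, with $|\mathbb EN_j|\le n\rho\beta/m$ and variance at most $n\rho/m$. Bernstein's inequality and a union bound (see Boucheron, Lugosi, and Massart 2013) give
$$\beta\,\mathbb E\max_j|N_j|\le\frac{n\rho\beta^2}{m}+O\Big(\sqrt{n\rho\beta^2\Lambda/m}+\beta\Lambda\Big)=O(\Lambda^{-1/2}).\qquad\square$$

Each construction below has a fixed MDP and noise distribution, and true weights indexed by $\theta\in\{\pm1\}^m$, where $m=\Theta(d)$. We work with unnormalized *payoffs*. The reward of a policy is its expected payoff times a fixed factor in $[1/8,1]$. We verify four properties.

1. We have $\|\mathbf w^\star\|=O(1)$, and $\|\boldsymbol\eta\|$ is at most $O(\Lambda^2)$ times the largest absolute value among $d$ standard Gaussian variables.
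2. Every policy has true payoff between $-10$ and $\alpha\,\mathbf a^\top\theta$, where $\mathbf a$ depends only on the policy and $\|\mathbf a\|_1\le1$.
3. For each $\theta$, a teacher has true payoff $\alpha$ with probability $\Omega(q)$.
4. For each $\theta$, the $n$ trajectories are within total variation distance $1/\Lambda$ of observations satisfying Lemma D.2.

These properties imply the theorem. By Properties 2 and 3, the best of $k$ teachers has expected payoff at least $\alpha-11e^{-\Omega(\Lambda^2)}\ge3\alpha/4$. By Properties 2 and 4, any learner has expected payoff at most $\alpha/4$ on average over $\theta$, and hence for some $\theta$.

It remains to normalize. The Gaussian maximum in Property 1 exceeds $t\Lambda$ with probability at most $\min\{1,2de^{-t^2\Lambda^2/2}\}\le2e^{-t}$. Dividing all features by $O(\Lambda^3)$ therefore ensures (1). The remaining gap in reward is $\Omega(\alpha/\Lambda^3)=\Omega(\epsilon\Lambda)$, which exceeds $\epsilon$.

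### D.2 One State

Let $m=\lfloor d/4\rfloor$. For each $j\in[m]$ and $s\in\{\pm1\}$ there is an arm $(j,s)$, whose feature vector is a basis vector of its own with true weight $\alpha s\theta_j$. A further $\Lambda$ coordinates have true weight zero. For each $y\in\{\pm1\}^\Lambda$ there is a decoy arm with features $by$ in these coordinates, where $b\in(0,1]$. The noise is $\mathcal N(0,I_d)$.

Let $\zeta$ be the noise in the decoy coordinates. The best decoy is worth $b\|\zeta\|_1$ to the teacher. By symmetry, the probability of choosing a non-decoy arm does not depend on $\theta$. As $b\to0$, its limit is at least $1/2$. At $b=1$, it is at most
$$\Pr[\|\zeta\|_1\le\Lambda/2]+2m\Pr[\mathcal N(0,1)>\Lambda/2-1]\le e^{-\Omega(\Lambda)}<q,$$
provided $C_0$ is large. Choose $b$ so that this probability equals $q$.

Again by symmetry, the probabilities of the decoys do not depend on $\theta$, and arm $(j,s)$ has probability $\frac q{2m}(1+\beta s\theta_j)$ for some $\beta$. We have $0\le\beta<1$, since both arms of a pair have positive probability and raising an arm's mean makes it more likely. Flipping $\theta_j$ moves the mean of the teacher's weights by $2\sqrt2\,\alpha$. Since $q/(2m)\ge e^{-\Lambda}$, Lemma D.1 gives
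$$2\beta\le\ln\frac{1+\beta}{1-\beta}=O(\alpha\sqrt\Lambda).$$

A trajectory reveals only the chosen arm. For $n\le dk/(\epsilon^2P)$ we have $nq\beta^2/m=O(\Lambda^{11}/P)$, so Property 4 holds with $\rho=q$. Properties 1–3 are immediate. This proves part (b).

### D.3 Stochastic Transitions

**The weights.** Let $m$ be the largest power of two that is at most $d/2$. A teacher's weight vector is $(1,\theta,g,\zeta)$, padded with unused coordinates, and the true weight vector is $(1,\theta,0,0)$. For now, only $g$ and $\zeta$ are noisy. We remove this degeneracy at the end.

The vector $\zeta=(\zeta_0,\dots,\zeta_\Lambda)$ is standard Gaussian and independent of $g$. The vector $g$ has $\log_2m$ *index coordinates* and $2r+1$ *pairs* $(g_{i0},g_{i1})$, for $0\le i\le2r$. Its length $\ell$ is at most $\Lambda$. Its coordinates are centered Gaussians with standard deviation $100\ell$. They are independent, except that $g_{00}$ and $g_{01}$ have a correlation in $(-1,0]$ to be chosen below.

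Let $z\in\{\pm1\}^\ell$ be the sign vector of $g$. Its index coordinates encode an element $j(z)\in[m]$. Call $z$ *aligned* if $z_{00}=z_{01}$. For $u=(u_0,\dots,u_{2r})\in\{0,1\}^{2r+1}$, define
$$\omega(u)=(-1)^{u_1u_2+u_3u_4+\dots+u_{2r-1}u_{2r}},\qquad\Psi(z)=\mathbb E_u\Big[\omega(u)\prod_{i=0}^{2r}z_{iu_i}\Big],$$
where $u$ is uniform. The expectation is the product of $(z_{00}+z_{01})/2$ and $r$ factors of the form
$$\tfrac14\big(z_{10}(z_{20}+z_{21})+z_{11}(z_{20}-z_{21})\big)=\pm\tfrac12.$$
This is the expression of Clauser et al. (1969). Thus $|\Psi(z)|=2^{-r}=2\alpha$ if $z$ is aligned, and $\Psi(z)=0$ otherwise. Put $\chi=\theta_{j(z)}\Psi(z)/(2\alpha)\in\{-1,0,1\}$.

Finally, let $b=20\sqrt{\pi/2}$ and $c=1/\Lambda$, so that $\alpha\le c$. Define
$$V=\frac b\Lambda\sum_{i=1}^\Lambda|\zeta_i|+\frac{\zeta_0}{\sqrt\Lambda}-10,\qquad g_{\min}=\min_l|g_l|,\qquad U=g_{\min}-V.$$
The variable $V$ has mean $10$ and is an $O(\Lambda^{-1/2})$-Lipschitz function of $\zeta$. For large $C_0$, Gaussian concentration gives
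$$\Pr[|V-10|>1]\le(\epsilon/(dk))^5.\tag{6}$$

**The MDP.** The MDP is a tree. Each leaf is an absorbing state whose per-step reward we call its payoff, and all other rewards are zero. Paths are padded so that every leaf is reached after three steps. A policy's reward is then $\gamma^3$ times its expected payoff. Each payoff below is linear in $(1,\theta,g,\zeta)$, which specifies the features. There are two kinds of subtree.

*Decoy.* The agent names a coordinate $l$ of $g$. With probability $1/2$ the environment draws a uniform coordinate $l'\ne l$ of $g$, and otherwise it draws a uniform $i\in[\Lambda]$. The agent answers with a sign $y$. The payoff is $2(\ell-1)yg_{l'}$ or $2by\zeta_i$, respectively, plus $\zeta_0/\sqrt\Lambda-10$. An optimal teacher names the coordinate of smallest magnitude and answers with the sign of the requested coordinate. Its value is $\|g\|_1-U$.

*Quiz.* The environment draws a uniform $u\in\{0,1\}^{2r+1}$. The agent answers with a sign $y_l$ for each index coordinate, which together encode some $j\in[m]$, and with a sign $y'_i$ for each pair. The payoff is
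$$\sum_{l\text{ index}}y_lg_l+2\sum_{i=0}^{2r}y'_ig_{iu_i}+\theta_js,\qquad\text{where }s=\omega(u)\prod_{i=0}^{2r}y'_i.$$
If $g_{\min}>1$, any departure from the signs of $g$ loses more than $2$ in the two sums and gains at most $2$ in the last term. The teacher then answers with those signs, and its value is $\|g\|_1+2\alpha\chi$.

At the root there are three kinds of action.

- *Leave* leads to a decoy subtree.
- *Enter* leads to a second decoy subtree or to a quiz, each with probability $1/2$, and adds $c$ to the payoff.
- *Safe*$(y)$, available for each aligned $y\in\{\pm1\}^\ell$, has payoff $y^\top g+\frac12\theta_{j(y)}\Psi(y)$.

Under the true weights, Leave has payoff $-10$, every continuation of Enter has expected payoff in $[-6,-4]$, and Safe$(y)$ has payoff $\alpha\,\theta_{j(y)}\operatorname{sgn}\Psi(y)$. This proves Property 2. Property 1 follows by inspecting the payoffs.

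**The teachers' choices.** Suppose that $V\ge9$. We claim that almost surely the teacher's action at the root is
$$\begin{cases}\text{Leave}&\text{if }U<-2c-2\alpha\chi,\\ \text{Safe}(z)&\text{if }z\text{ is aligned and }U>2c,\\ \text{Enter}&\text{otherwise.}\end{cases}\tag{7}$$

If $g_{\min}\le1$, then $U\le-8$. Leave is worth at least $\|g\|_1+8$, while the quiz and the safe actions are worth at most $\|g\|_1+1$. The teacher therefore leaves, as claimed.

Now let $g_{\min}>1$. After subtracting $\|g\|_1$, Leave is worth $-U$ and Enter is worth $-U/2+\alpha\chi+c$. If $z$ is aligned, the best safe action is Safe$(z)$, which is worth $\alpha\chi$. If $z$ is not aligned, every safe action is worth at most $-2g_{\min}+\alpha<-U$. Comparing these values, and using $-2c-2\alpha\chi<2c$, gives (7).

Define an *ideal teacher* to follow (7), to name the coordinate of smallest magnitude in a decoy, and to answer every question with the signs of its own weights. By (6), real and ideal teachers behave differently with probability at most $(\epsilon/(dk))^5$.

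**Choosing the correlation.** Put
$$Q(t)=\Pr[z\text{ aligned},\ U>t],\qquad Q'=\Pr[z\text{ not aligned},\ U>-2c].$$
A union bound gives $\Pr[g_{\min}\le11]\le22/(100\sqrt{2\pi})<0.09$, so $\Pr[U>0]\ge0.9$. For any nonpositive correlation, $z$ is not aligned with probability at least $1/2$. Hence $Q'\ge0.4$.

At correlation zero we similarly have $Q(-4c)\ge0.4$. As the correlation tends to $-1$, the probability of alignment tends to zero. By continuity, we can choose the correlation so that $Q(-4c)=q$.

Increasing $t$ by $v$ has the same effect on $Q(t)$ as shifting $\zeta_0$ by $v\sqrt\Lambda$. Lemma D.1 therefore shows that, whenever $Q(t)\ge e^{-\Lambda}$ and $0\le v\le6c$,
$$\ln\frac{Q(t)}{Q(t+v)}=O(v\Lambda).$$
Taking $t=-4c$ and $v=6c$ gives $Q(2c)=\Omega(q)$, and in particular $Q(2c)\ge e^{-\Lambda}$. Let $Q_\pm=Q(-2c\mp2\alpha)$. Both numbers lie between $Q(2c)$ and $q$, so a second application gives
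$$0\le Q_+-Q_-\le Q_+\ln(Q_+/Q_-)=O(\alpha\Lambda q).\tag{8}$$

**The distribution of an ideal trajectory.** Let $\mathcal F$ consist of $\zeta$, the magnitudes of the coordinates of $g$, and the indicator of alignment. Given $\mathcal F$, the vector $z$ is uniform among sign vectors with the given alignment. Negating both signs of any one pair preserves this distribution and negates $\chi$.

In particular, an ideal teacher takes a safe action with $\chi=1$ with probability $Q(2c)/2$. Together with (6), this proves Property 3. For Property 4, consider the three kinds of trajectory.

*Safe trajectories.* By (7), their probabilities do not depend on $\theta$.

*Trajectories through either decoy.* Apart from the root action, such a trajectory reveals only information in $\mathcal F$, the environment's draws, and at most one coordinate of $z$. Condition on all of these. If $z$ is aligned, negating a pair that does not contain the revealed coordinate shows that $\chi$ is uniform on $\{\pm1\}$. Otherwise $\chi=0$. The choice among Leave, Enter and Safe is a function of $\mathcal F$ and $\chi$, so these probabilities do not depend on $\theta$ either.

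*Quiz trajectories.* Fix the question $u$. The answer $(j,y')$ that the teacher would give is uniform and independent of $\mathcal F$. Condition on this answer and on alignment. The first factor of $\Psi$ then equals $y'_0$. The remaining factor is an average of $4^r$ monomials, each of which contains an unobserved uniform sign, except for the one indexed by $u$. Thus $\Psi$ has conditional mean $4^{-r}s$, and $\chi$ has conditional mean $2\alpha s\theta_j$.

By (7), the probability of Enter given the question and answer is therefore
$$Q'+\frac{Q_++Q_-}{2}-Q(2c)+\alpha(Q_+-Q_-)\,s\theta_j.$$
The terms that do not involve $\theta$ sum to at least $0.4$.

It follows that ideal trajectories have the form required by Lemma D.2, with $\rho=1$ and with $s(o)=0$ outside the quiz. By (8),
$$\beta=O(\alpha^2\Lambda q)=O(\epsilon^2\Lambda^{11}/k).$$
For $n\le dk^2/(\epsilon^4P)$ we have $n\beta^2/m=O(\Lambda^{22}/P)$, so the hypotheses of that lemma hold. By (6), all $n$ real trajectories coincide with the ideal ones except with probability at most $\epsilon$. This proves Property 4.

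**Making the noise standard.** Add independent $\mathcal N(0,\sigma^2)$ noise to the coordinates that had none. When $V\ge9$, all choices that a teacher can face while following its policy are almost surely strict. Hence, for each of the finitely many $\theta$, the probability that $V\ge9$ and the added noise changes one of these choices tends to zero as $\sigma\to0$. Properties 1–4 thus persist for a sufficiently small $\sigma>0$.

The noise is now a nondegenerate centered Gaussian. A linear change of the weights, together with the inverse transpose change of the features, turns it into $\mathcal N(0,I_d)$ and leaves every reward unchanged. This proves part (a). □
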